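# Training deep neural networks with the optimal number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with $p$ parameters cannot fit $n$ arbitrary real labels unless $p\ge n$. We prove that $p\ge Cn$ suffices for first-order training from the usual LeCun initialization, with no logarithmic factor. The network has any fixed depth, a smooth activation, and widths comparable to the input dimension, which may be of order $\sqrt n$. The inputs are random, the labels are arbitrary bounded numbers, and every layer is trained. The result covers gradient descent with a small fixed fraction of the gradient's singular values clipped, and orthogonalized momentum updates of Muon type. The objective is the squared loss, made steeper for residuals exceeding a power of the width. The iterates converge exponentially to an exact interpolant. The main step is a lower bound on the network's Jacobian that holds throughout a spectral-norm ball of constant radius.

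## 1. A convergence criterion in the spectral norm

### 1.1 Background

Let $F\ge0$ be a $C^2$ function satisfying $|\nabla F|^2\ge\alpha F$ on the Euclidean ball of radius $r$ about $w_0$. Chatterjee [7] proved that if $4F(w_0)<r^2\alpha$, then gradient descent from $w_0$ with a small step converges to a zero of $F$. He verified this condition for deep networks with linearly independent inputs and a specially designed starting point. His paper leaves open the case of many more samples than input dimensions, and the case of a typical Gaussian initialization.

Together, these two cases raise a basic question. *How many parameters does a deep network need in order to be trained, from its standard initialization, to fit $n$ data points?* At least $n$ are necessary, and experiments suggest that a moderate multiple of $n$ is enough [18, 25]. To our knowledge, the published guarantees for deep networks at standard initialization require a layer with at least $n$ *neurons*.

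We show that a constant multiple of $n$ *parameters* is enough. We make two changes to gradient descent on the squared loss: steps are measured in the spectral norm, and very large residuals receive an extra penalty. We do not prove the same statement for unmodified gradient descent; see Remark 2.5.

### 1.2 The criterion

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and $\ell^\infty$ norms of a vector. For a matrix, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the operator, nuclear and Frobenius norms. A parameter $w\in\mathbb R^p$ is a list of matrices, called blocks, and $\|w\|$ is the largest of their operator norms. The dual norm $\|g\|_*$ is the sum of all singular values of all blocks of $g$. Let $B(w_0,r):=\{w:\|w-w_0\|\le r\}$.

Fix $\theta\in(0,1]$. A sequence $w_{k+1}=w_k-\eta u_k$ is a *$\theta$-descent* for $F$ with step size $\eta$ if, with $g_k:=\nabla F(w_k)$,
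$$
\|u_k\|\le\|g_k\|_*\qquad\text{and}\qquad\langle g_k,u_k\rangle\ge\theta\|g_k\|_*^2. \tag{1.1}
$$
The following variant of Chatterjee's criterion is proved in §A.1 by the classical Łojasiewicz trapping argument [1]. It uses one exponent to confine the iterates and another to obtain the rate.

**Theorem 1.1.** *Let $F:\mathbb R^p\to[0,\infty)$ be $C^2$, with $\|\nabla F(w)-\nabla F(w')\|_*\le\Lambda\|w-w'\|$ on $B:=B(w_0,r)$. Let $a,\alpha>0$ and $\gamma\in(0,1)$. Suppose that at every $w\in B$ with $F(w)\le F(w_0)$,*
$$
\|\nabla F(w)\|_*\ge aF(w)^{1-\gamma}\qquad\text{and}\qquad\|\nabla F(w)\|_*^2\ge\alpha F(w), \tag{1.2}
$$
*and that*
$$
4F(w_0)^\gamma\le\theta\gamma ar. \tag{1.3}
$$
*Let $\eta>0$ satisfy $\eta\Lambda\le\theta$ and $\eta\sup_B\|\nabla F\|_*\le r/2$. Then every $\theta$-descent from $w_0$ with step size $\eta$ stays in $B(w_0,r/2)$ and converges to a zero of $F$. Moreover, $F(w_k)\le e^{-\theta\alpha\eta k/2}F(w_0)$ for all $k$.*

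Two families of algorithms satisfy (1.1). The first is spectral clipping, versions of which are studied in [13, 24]. The second is spectral descent [6, 3] with momentum, which is the idealized form of Muon [14].

**Lemma 1.2.** *Assume the hypotheses of Theorem 1.1.*

*(a) Fix $K\ge1$, and let $N$ be the total number of singular values of the blocks. Obtain $g_k^K$ from $g_k$ by capping each singular value at $K$ times their average $\|g_k\|_*/N$. Then $u_k:=(N/K)g_k^K$ defines a $\frac1{4K}$-descent.*

*(b) Fix $\mu\in[0,1)$, and let $\bar g_0:=g_0$ and $\bar g_k:=\mu\bar g_{k-1}+(1-\mu)g_k$. Obtain $O_k$ from $\bar g_k$ by replacing each nonzero singular value by $1$. If $5\eta\Lambda\le1-\mu$, then $u_k:=\frac45\|\bar g_k\|_*O_k$ defines a $\frac14$-descent.*

Method (a) is gradient descent with a constant step size, except that at most a fraction $1/K$ of the singular values are reduced.

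### 1.3 How the criterion is verified

For a network $f$, the gradient of the loss has the form $\sum_iv_i\nabla_wf(x_i,w)$, where $v$ depends on the residuals. The usual approach bounds its Euclidean norm from below by the least eigenvalue of the tangent kernel. This is of little use when the width $m$ is much smaller than $n$. At LeCun initialization, a Euclidean move of constant length sets the output weights to zero, and there the kernel has rank $O(m)$.

We bound the nuclear norm instead, in terms of
$$
[\![v]\!]:=\inf\bigl\{\sqrt m\,|v'|_1+m|v''|:\ v=v'+v''\bigr\}. \tag{1.4}
$$
The bound holds on a spectral ball of constant radius, which contains points at Euclidean distance of order $\sqrt m$ from its center. The two terms in (1.4) reflect the rank of the gradient. One sample contributes blocks of rank one, whereas $m$ or more samples together contribute blocks of rank of order $m$. The resulting gain of $\sqrt m$ is what allows $n$ to be of order $m^2$.

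## 2. Application to deep neural networks

### 2.1 Feedforward networks

Fix a depth $L\ge2$, dimensions $d_0,\dots,d_{L-1}$ and $d_L=1$, and a positive integer $m$ that sets their scale. Define $h_0:=x$ and
$$
z_\ell:=W_\ell h_{\ell-1}+\sqrt m\,b_\ell\quad(1\le\ell\le L),\qquad h_\ell:=\sigma(z_\ell)\quad(1\le\ell<L).
$$
The output is $f(x,w):=z_L$, and the blocks of $w\in\mathbb R^p$ are $W_1,b_1,\dots,W_L,b_L$. The factor $\sqrt m$ is a choice of units for the biases: it makes them act on an input of the same length as the other weights do.

Given data $(x_i,y_i)_{i\le n}$, let $S(w):=\frac1n\sum_i(f(x_i,w)-y_i)^2$. For $0\le R\le m^{1/3}$, we train on
$$
S_R(w):=\frac1n\sum_{i=1}^n\varphi\bigl(f(x_i,w)-y_i\bigr),\qquad\varphi(t):=t^2+(|t|-R)_+^6 .
$$
Thus $S\le S_R$. The two losses have the same value and gradient wherever no residual exceeds $R$ in absolute value.

### 2.2 The proportional regime

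Fix $\kappa\ge1$ and $\nu>0$. We assume the following.

- **Architecture.** We have $m\le d_\ell\le\kappa m$ for $0\le\ell\le L-1$. Hence $p$ is of order $m^2$.
- **Activation.** The function $\sigma$ is $C^3$ and not affine, and $\sigma',\sigma'',\sigma'''$ are bounded. Examples are tanh, softplus, GELU, SiLU and the smooth leaky ReLU of [7].
- **Inputs.** The $x_i$ are independent copies of $x=\Gamma(G)$, where $G$ is a standard Gaussian vector of any dimension and $\Gamma$ is $\kappa$-Lipschitz. Also, $\mathbb E|x|^2\le\kappa m$ and $\mathbb E|x-\mathbb Ex|^2\ge m/\kappa$. Standard Gaussian inputs and uniform inputs on a cube qualify.
- **Initialization.** The point $w_0$ is independent of the inputs. Its biases are zero, and its weights are independent, with the entries of $W_\ell$ distributed as $\mathcal N(0,\nu/d_{\ell-1})$.

Throughout, $c$ and $C$ denote positive constants depending only on $L,\kappa,\nu,\sigma$, and on $\theta$ where it appears. Their values may change from line to line.

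### 2.3 Results for feedforward networks

Convergence of gradient descent for deep networks of width polynomial in $n$ was proved in [2, 11]. The results of [16, 17] need only one wide layer, with at least $n$ neurons, and more under LeCun initialization. The recent analysis of Langevin dynamics in [22] uses width at least quadratic in $n$. For Muon, [20] treats two-layer ReLU networks of width of order $n^5$. For two layers, [18] obtains convergence with order $n^2$ parameters, and [10, 15] give memorization and kernel bounds with nearly linearly many.

The closest work is that of Bombari, Amani and Mondelli [4]. They bound the least eigenvalue of the deep tangent kernel at initialization when $n\log^8n=o(d_{L-2}d_{L-1})$, under weaker conditions than ours on the widths, activation and inputs. They deduce convergence of gradient descent after duplicating the last hidden layer and inflating the output weights. We borrow their idea of centering the Jacobian with respect to $W_{L-1}$. The idea of playing Lipschitz concentration against the number of parameters comes from Bubeck and Sellke [5].

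Our main result has no logarithmic loss and leaves the initialization unchanged. Its proof is in §A.2.

**Theorem 2.1.** *Fix $\theta\in(0,1]$. With probability at least $1-Cn/p$ over the inputs and $w_0$, the following holds simultaneously for all labels $y\in[-\kappa,\kappa]^n$, all $R\in[0,m^{1/3}]$ and all $0<\eta\le cm^{-4}$. Every $\theta$-descent for $S_R$ from $w_0$ with step size $\eta$ converges to a point $w^*$ with*
$$
f(x_i,w^*)=y_i\qquad\text{for all } i\le n.
$$
*Moreover, $S(w_k)\le e^{-c\eta mk/n}S_R(w_0)$ for every $k$, and $f(\cdot,w^*)$ is $C$-Lipschitz.*

The theorem applies to both methods of Lemma 1.2, with $\eta\le c(1-\mu)m^{-4}$ in case (b). For any prescribed success probability, it suffices that $p/n$ exceed a constant. With $\eta$ of order $m^{-4}$, the number of steps needed to reach loss $\varepsilon$ is polynomial in $m$ and linear in $\log(1/\varepsilon)$.

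Theorem 2.1 rests on the following estimate, proved in §§A.3–A.6.

**Theorem 2.2.** *There is a constant $\rho\in(0,\frac12]$ such that, if $n\le cm^2$, then with probability at least $1-Ce^{-c\sqrt m}$,*
$$
\Bigl\|\sum_{i=1}^nv_i\nabla_wf(x_i,w)\Bigr\|_*\ge c\,[\![v]\!]\qquad\text{for all } w\in B(w_0,\rho)\text{ and all } v\in\mathbb R^n.
$$

**Remark 2.3** (Optimality). If $p<n$, the range of the smooth map $w\mapsto(f(x_i,w))_{i\le n}$ has measure zero. So the parameter count in Theorem 2.1 is optimal up to a constant, for any algorithm. When $p$ is of order $n$ and the labels are noisy, the Lipschitz bound also matches the law of robustness [5], up to the logarithmic factor in that law.

**Remark 2.4** (Ordinary gradient descent after rescaling). We have $[\![v]\!]\ge\sqrt m|v|$ and $\|g\|_*\le C\sqrt m|g|$. So Theorem 2.2 bounds the least eigenvalue of the tangent kernel below by a constant on $B(w_0,\rho)$, which contains the Euclidean ball of radius $\rho$. Consider the rescaled predictor $A(f(x,w)-f(x,w_0))$ of [8]. Its squared loss starts at a value at most $\kappa^2$ and satisfies $|\nabla F|^2\ge c(A^2/n)F$ on that ball. By Chatterjee's criterion, ordinary small-step gradient descent on this loss converges to an interpolant when $p\ge Cn$ and $A\ge C\sqrt n$.

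**Remark 2.5** (What is not proved). The sixth-power term prevents the residual from concentrating on a few samples, where (1.4) gives no gain. For the squared loss itself, Theorem 2.1 covers every run in which all residuals stay below $m^{1/3}$, but we do not prove that they do. We also do not treat unclipped gradient descent on the unscaled network, the ReLU activation, or input dimensions of a different order from the width.

## Appendix

### A.1 Proofs of Theorem 1.1 and Lemma 1.2

Write $F_k:=F(w_k)$ and $G_k:=\|g_k\|_*$.

*Proof of Theorem 1.1.* Suppose that $w_0,\dots,w_k$ lie in $B(w_0,r/2)$ and have loss at most $F_0$. Since $\eta G_k\le r/2$, we have $w_{k+1}\in B$. For $j\le k$, Taylor's formula and (1.1) give
$$
F_j-F_{j+1}\ge\theta\eta G_j^2-\tfrac12\Lambda\eta^2G_j^2\ge\tfrac12\theta\eta G_j^2. \tag{A.1}
$$
If $F_j>0$, then concavity of $t^\gamma$ and (1.2) give
$$
F_j^\gamma-F_{j+1}^\gamma\ge\gamma F_j^{\gamma-1}(F_j-F_{j+1})\ge\tfrac12\theta\gamma a\,\|w_{j+1}-w_j\|.
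$$
If $F_j=0$, then $g_j=0$ and $w_{j+1}=w_j$. Summing and using (1.3), we obtain $\sum_{j\le k}\|w_{j+1}-w_j\|\le r/2$. This closes the induction and shows that the sequence converges. The rate follows from (A.1) and the second inequality in (1.2). ∎

*Proof of Lemma 1.2.* (a) The bound $\|u_k\|\le G_k$ is immediate. The singular values that are at least half the average sum to at least $G_k/2$, and after capping each is still at least $G_k/(2N)$. So $\langle g_k,g_k^K\rangle\ge G_k^2/(4N)$.

(b) We add the hypothesis $\|\bar g_k-g_k\|_*\le G_k/4$ to the induction above. It gives $\frac34G_k\le\|\bar g_k\|_*\le\frac54G_k$ and $\langle g_k,O_k\rangle\ge G_k/2$, and hence (1.1) with $\theta=\frac14$. Then $w_{k+1}\in B$ and $\|g_{k+1}-g_k\|_*\le\eta\Lambda G_k$, so
$$
\|\bar g_{k+1}-g_{k+1}\|_*\le(\tfrac\mu4+\eta\Lambda)G_k\le\tfrac14(1-\eta\Lambda)G_k\le\tfrac14G_{k+1}.\qquad∎
$$

### A.2 Proof of Theorem 2.1

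By enlarging $C$, we may assume that $m$ is large and that Theorem 2.2 applies. We work on the event of that theorem. We also assume that $\|w_0\|\le C$ and $\max_i|x_i|\le C\sqrt m$, which fails with probability at most $Ce^{-cm}$.

Let $\mathcal E:=nS_R/m^2$. Given the input and the hidden layers, $f(x,w_0)$ is centered Gaussian with variance $\nu|h_{L-1}|^2/d_{L-1}$. Since $\mathbb E|h_{L-1}|^6\le Cm^3$, we get $\mathbb Ef(x,w_0)^6\le C$. For all permitted $y$ and $R$,
$$
nS_R(w_0)\le C\sum_i\bigl(1+f(x_i,w_0)^6\bigr).
$$
So for any constant $\varepsilon_0\in(0,1)$, Markov's inequality gives $\mathcal E(w_0)\le\varepsilon_0$ for all such $y$ and $R$, outside an event of probability $Cn/(\varepsilon_0m^2)$.

Take $w\in B(w_0,\rho)$ with $\mathcal E(w)\le1$. Put $r_i:=f(x_i,w)-y_i$ and $v_i:=\varphi'(r_i)$. The two terms of $\varphi$ give $|r|\le m\mathcal E^{1/2}$ and $|r|_\infty\le2m^{1/3}$. Therefore
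$$
|r|_\infty\le(m\mathcal E^{1/2})^{1/4}(2m^{1/3})^{3/4}\le2\sqrt m\,\mathcal E^{1/8},
$$
and so
$$
Q:=\max\Bigl\{\frac{|r|_\infty}{\sqrt m},\frac{|r|}m\Bigr\}\le\min\bigl\{2\mathcal E^{1/8},\sqrt{m\mathcal E}\bigr\}.
$$
Using $\varphi(t)\le t\varphi'(t)$, then (1.4), and then Theorem 2.2, we get
$$
nS_R\le\langle v,r\rangle\le Q[\![v]\!]\le CQn\|\nabla S_R\|_*.
$$
This proves (1.2) for $F=S_R$ with
$$
\gamma=\tfrac18,\qquad a=c(m^2/n)^{1/8},\qquad\alpha=cm/n.
$$
Condition (1.3) with radius $\rho$ reads $\mathcal E(w_0)^{1/8}\le c\theta\rho$. It holds if $\varepsilon_0$ is a small enough constant.

On $B(w_0,\rho)$, induction over the layers shows that $z_\ell(x_i,w)$ and its first derivatives in directions of norm one have length at most $C\sqrt m$. The second derivatives have length at most $Cm$. Hence $|\varphi'(r_i)|\le Cm^{5/2}$ and $\varphi''(r_i)\le Cm^2$. It follows that $\|\nabla S_R\|_*\le Cm^3$ and that we may take $\Lambda=Cm^4$. Theorem 1.1 now applies. Finally, $\|w^*\|\le C$, which gives the Lipschitz bound. ∎

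### A.3 Preliminaries for Theorem 2.2

From now on, $m$ is large and $n\le m^2$.

**Gaussian inequalities.** For a random variable, let $\|Y\|_\psi:=\sup_{q\ge2}q^{-1/2}\|Y\|_{L^q}$. For a random vector, $\|Y\|_\psi$ is the supremum of $\|\langle b,Y\rangle\|_\psi$ over unit vectors $b$, and $\|Y\|_{L^q}$ is the $L^q$ norm of $|Y|$. We use the standard facts about sub-Gaussian variables and nets from [23]. In particular, a net argument gives
$$
\|Y\|_{L^q}\le C\|Y\|_\psi(\sqrt k+\sqrt q)\qquad\text{for } Y\in\mathbb R^k. \tag{A.2}
$$
For a Lipschitz function $F$ of $G$ and $q\ge2$, Pisier's inequality [19] states that
$$
\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q}. \tag{A.3}
$$
So if $F$ is $\lambda$-Lipschitz, then
$$
\|F-\mathbb EF\|_\psi\le C\lambda\qquad\text{and}\qquad\|F\|_{L^q}\le\|F\|_{L^2}+C\lambda\sqrt q. \tag{A.4}
$$
Gross's inequality [12] states that $\operatorname{Ent}(F^2)\le2\mathbb E|\nabla F|^2$. Combine it with the entropy inequality $\mathbb E(F^2V)\le\operatorname{Ent}(F^2)+\mathbb EF^2\log\mathbb Ee^V$, taking $V=cY^2/\|Y\|_\psi^2$. For any real function $Y$ of $G$, this gives
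$$
\mathbb E(F^2Y^2)\le C\|Y\|_\psi^2\,\mathbb E\bigl(F^2+|\nabla F|^2\bigr). \tag{A.5}
$$

**Bounded inputs.** Compose $\Gamma$ with the projection onto a ball of radius $C\sqrt m$. By concentration of $|x|$, this changes the sample with probability at most $ne^{-m}$, and it changes $x$ by at most $C$ in $L^2$. The Lipschitz constant does not increase. So we may assume that $|x|\le C\sqrt m$ always, and that $\mathbb E|x-\mathbb Ex|^2\ge cm$.

**The initialization.** Below, $\mathbb E$ is the expectation over inputs. Put
$$
\tilde h:=h_{L-2}-\mathbb Eh_{L-2},\qquad s:=\sigma'(z_{L-1}).
$$

**Lemma A.1.** *With probability at least $1-Ce^{-cm}$, we have $\|w_0\|\le C$, and at $w_0$,*
$$
\mathbb E|\tilde h|^2\ge cm\qquad\text{and}\qquad\mathbb E|Ps|^2\ge cm \tag{A.6}
$$
*for every orthogonal projection $P$ whose kernel has dimension at most one.*

*Proof.* The norm bound is standard. Call a pair of vectors *good* if the matrix with these two columns has both singular values in $[c\sqrt m,C\sqrt m]$. The constants may depend on the layer.

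The covariance of $x$ has bounded norm and trace at least $cm$. So for $P$ as in the statement, $\mathbb E|Px|^2\ge cm$, and by (A.4), $|Px|\ge c\sqrt m$ with probability $1-o(1)$. Apply this to $x$ with $P=I$, and then to an independent copy $x'$ with the projection that kills $x$. It follows that $(x,x')$ is good with probability at least $3/4$.

Let $(u,u')$ be a fixed good pair, and let $W$ be one of the initial hidden weight matrices. The pairs $((Wu)_j,(Wu')_j)$ are i.i.d. centered Gaussian, with covariance in a fixed compact set of positive definite matrices. Let $\tau$ be a nonconstant Lipschitz function. No nontrivial combination of $\tau(t)$ and $\tau(t')$ vanishes on all of $\mathbb R^2$. So the second moment matrix of $(\tau((Wu)_j),\tau((Wu')_j))$ is positive definite, uniformly by compactness. By Bernstein's inequality, $(\tau(Wu),\tau(Wu'))$ is good with probability at least $1-Ce^{-cm}$.

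Use $\tau=\sigma$ in layers $1,\dots,L-2$ and $\tau=\sigma'$ in layer $L-1$. By Fubini's theorem and Markov's inequality, for $w_0$ outside a set of probability $Ce^{-cm}$, the pairs $(h_{L-2}(x),h_{L-2}(x'))$ and $(s(x),s(x'))$ are both good with probability at least $1/2$ over $(x,x')$. In that case $|h_{L-2}(x)-h_{L-2}(x')|^2\ge cm$. Also $|Ps(x)|^2+|Ps(x')|^2\ge cm$, because some combination of $s(x)$ and $s(x')$ with a unit coefficient vector lies in the range of $P$. Taking expectations proves (A.6). ∎

Fix such a $w_0$ from now on.

**Centered coordinates.** Let $W=(W_1,\dots,W_{L-1})$ and $\beta=(\beta_1,\dots,\beta_{L-1})$, where $\beta_\ell:=\mathbb Ez_\ell$. Then
$$
z_\ell=\beta_\ell+W_\ell(h_{\ell-1}-\mathbb Eh_{\ell-1}). \tag{A.7}
$$
We use (A.7) to define the hidden layers for any pair $(W,\beta)$. Let $(W^0,\beta^0)$ correspond to $w_0$. We only consider $\|W-W^0\|\le1$. Define
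$$
Z:=m^{-1/2}s\tilde h^T,\qquad M_{W,\beta}(v):=\sum_{i=1}^nv_i\bigl(Z(x_i)-\mathbb EZ\bigr).
$$
All the maps $z_\ell,h_\ell,s$ are $C$-Lipschitz in $x$, and $|s|,|\tilde h|\le C\sqrt m$. Hence
$$
\|Z(x)\|_*\le C\sqrt m,\qquad\|Z(x)-Z(x')\|_*\le C|x-x'|. \tag{A.8}
$$
Let primes denote quantities computed from another pair $(W',\beta')$. Induction in (A.7) gives, for every input,
$$
|z_\ell-z_\ell'|+\|Z-Z'\|_*\le C\bigl(\sqrt m\,\|W-W'\|+|\beta-\beta'|\bigr). \tag{A.9}
$$
The same induction in the original coordinates gives
$$
|\beta-\beta^0|\le C\rho\sqrt m\qquad\text{for } w\in B(w_0,\rho). \tag{A.10}
$$

We treat $W$ and $\beta$ differently. The vector $\beta$ has only $O(m)$ coordinates, so a very fine net is affordable. A fine net for $W$ would cost a logarithm, which the next subsection avoids.

### A.4 Stability under changes of the weights

Fix $\beta=\beta'$, and suppose that $\|W-W'\|\le\delta$, where $0<\delta\le1$. We regard all quantities as Lipschitz functions of $G$. The Jacobian in $G$, defined almost everywhere, is denoted by $D$, and $\odot$ is the entrywise product. Put
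$$
\Delta_\ell:=h_\ell-h_\ell'-\mathbb E(h_\ell-h_\ell'),\qquad Y_\ell:=z_\ell-z_\ell'.
$$
Then $\Delta_0=0$. By (A.7), $Y_{\ell+1}=W_{\ell+1}\Delta_\ell+(W_{\ell+1}-W'_{\ell+1})(h'_\ell-\mathbb Eh'_\ell)$, and so
$$
\|Y_{\ell+1}\|_\psi\le C(\|\Delta_\ell\|_\psi+\delta). \tag{A.11}
$$
The Lipschitz constant of $\Delta_\ell$ need not be small, but we will show that its sub-Gaussian norm is. Call a vector-valued Lipschitz function $g$ of $G$ a *$\lambda$-field* if $|g|\le1$, $\|Dg\|_F\le1$ and $\|Dg\|\le\lambda$ almost everywhere.

**Lemma A.2.** *Let $\ell\le L-2$ and $\omega\ge\delta$, and suppose that $\|\Delta_j\|_\psi\le\omega$ for all $j\le\ell$. Let $F$ be Lipschitz with $\nabla F=(D\Delta_\ell)^Tg+e$, where $g$ is a $\lambda$-field. Then for all $K\ge1$ and $q\ge2$,*
$$
\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\bigl(\|e\|_{L^q}+\omega+K^{-1}+K^\ell\lambda\sqrt q\bigr).
$$

*Proof.* We use induction on $\ell$. The case $\ell=0$ is (A.3). For $\ell\ge1$, let $\tilde g:=g-\mathbb Eg$, and obtain $\hat g$ by clipping each coordinate of $\tilde g$ to $[-K\lambda,K\lambda]$. Since $\|\langle\mathbb Eg,\Delta_\ell\rangle\|_{L^q}\le\omega\sqrt q$, it suffices to treat $F_1:=F-\langle\mathbb Eg,\Delta_\ell\rangle$. By the chain rule,
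$$
\nabla F_1=(D\Delta_{\ell-1})^Tg_1+e_1,\qquad g_1:=W_\ell^T\bigl(\sigma'(z_\ell)\odot\hat g\bigr),
$$
where $|e_1|\le|e|+C(\delta+A_1+A_2)$ and
$$
A_1:=|\tilde g-\hat g|,\qquad A_2:=\bigl|\hat g\odot(\sigma'(z_\ell)-\sigma'(z_\ell'))\bigr|.
$$
We have
$$
Dg_1=W_\ell^T\bigl[\operatorname{diag}(\sigma''(z_\ell)\odot\hat g)\,Dz_\ell+\operatorname{diag}(\sigma'(z_\ell))\,D\hat g\bigr].
$$
Here $|\hat g|\le2$, $|\hat g|_\infty\le K\lambda$, and each row of $D\hat g$ is either zero or the corresponding row of $Dg$. So $g_1/C$ is a $K\lambda$-field.

Each coordinate satisfies $\|\tilde g_j\|_\psi\le C\lambda$. By (A.5),
$$
\mathbb EA_1^2\le\frac1{K^2\lambda^2}\sum_j\mathbb E\tilde g_j^4\le\frac C{K^2}\,\mathbb E\bigl(|\tilde g|^2+\|Dg\|_F^2\bigr)\le\frac C{K^2}.
$$
By (A.5) and (A.11),
$$
\mathbb EA_2^2\le C\sum_j\mathbb E\bigl(\hat g_j^2Y_{\ell,j}^2\bigr)\le C\omega^2.
$$
Both $A_1$ and $A_2$ are $CK\lambda$-Lipschitz. So (A.4) gives
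$$
\|e_1\|_{L^q}\le\|e\|_{L^q}+C\bigl(\omega+K^{-1}+K\lambda\sqrt q\bigr).
$$
The induction hypothesis, applied to $F_1/C$, completes the proof. ∎

**Lemma A.3.** *There is a constant $\chi\in(0,1]$ such that $\|\Delta_\ell\|_\psi\le C\delta^\chi$ for all $\ell\le L-2$.*

*Proof.* Suppose that $\omega\ge\delta$ and $\|\Delta_j\|_\psi\le\omega$ for all $j\le\ell$. It is enough to prove that $\|\Delta_{\ell+1}\|_\psi\le C\omega^{1/(2\ell+2)}$. By (A.4), we may assume that $\omega\le1$.

Fix a unit vector $b$ and $q\ge2$. Let $\lambda:=\sqrt{\omega/q}$ and $I:=\{j:|b_j|>\lambda\}$, so that $|I|\le q/\omega$. Write $b=b_I+b'$, where $b_I$ is the restriction of $b$ to $I$. By (A.2) and (A.11),
$$
\|\langle b_I,\Delta_{\ell+1}\rangle\|_{L^q}\le C\|(Y_{\ell+1})_I\|_{L^q}\le C\omega\bigl(\sqrt{q/\omega}+\sqrt q\bigr)\le C\sqrt{\omega q}.
$$
For $F:=\langle b',\Delta_{\ell+1}\rangle$, we have $\nabla F=(D\Delta_\ell)^Tg+e$, where
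$$
g:=W_{\ell+1}^T\bigl(\sigma'(z_{\ell+1})\odot b'\bigr),\qquad|e|\le C\delta+C|b'\odot Y_{\ell+1}|.
$$
Since $|b'|\le1$ and $|b'|_\infty\le\lambda$, the map $g/C$ is a $\lambda$-field. The function $|b'\odot Y_{\ell+1}|$ is $C\lambda$-Lipschitz and has $L^2$ norm at most $C\omega$. Thus $\|e\|_{L^q}\le C\sqrt\omega$ by (A.4). Lemma A.2 gives
$$
\|F\|_{L^q}\le C\sqrt q\,(K^{-1}+K^\ell\sqrt\omega).
$$
Take $K=\omega^{-1/(2\ell+2)}$. ∎

**Lemma A.4.** *After decreasing $\chi$, the function $F:=\langle U,Z-Z'\rangle$ satisfies $\|F-\mathbb EF\|_\psi\le C\delta^\chi$ for every matrix $U$ with $\|U\|\le1$.*

*Proof.* Let $\omega\ge\delta$ be the bound from Lemma A.3. By (A.8) and (A.4), we may assume that $\omega\le1$. If $q\ge\omega m$, then (A.9) gives $|F|\le C\delta\sqrt m\le C\sqrt{\omega q}$, which suffices. So suppose that $2\le q<\omega m$.

Let $t:=U\tilde h$. Then
$$
\nabla\langle U,Z\rangle=(Dh_{L-2})^T\,m^{-1/2}\bigl[U^Ts+W_{L-1}^T(\sigma''(z_{L-1})\odot t)\bigr].
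$$
Obtain $\hat t$ by clipping each coordinate of $t$ to $[-K,K]$, and put
$$
g:=m^{-1/2}\bigl[U^Ts+W_{L-1}^T(\sigma''(z_{L-1})\odot\hat t)\bigr].
$$
We have $|\hat t|\le C\sqrt m$ and $|\hat t|_\infty\le K$. The matrices $Dz_{L-1}$ and $D\hat t$ have bounded norm and at most $\kappa m$ rows. So $g/C$ is a $(K/\sqrt m)$-field. Define $t',\hat t',g'$ in the same way from $W'$. By (A.9), $|g-g'|\le CK\delta$.

The function $m^{-1/2}|t-\hat t|$ is $(C/\sqrt m)$-Lipschitz, and its second moment is at most $m^{-1}K^{-2}\sum_j\mathbb Et_j^4\le CK^{-2}$. The same is true for $t'$. Therefore $\nabla F=(D\Delta_{L-2})^Tg+e$ with
$$
\|e\|_{L^q}\le C\bigl(K\delta+K^{-1}+\sqrt{q/m}\bigr).
$$
Lemma A.2 now gives $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,(K^{-1}+K^{L-1}\sqrt\omega)$. Take $K=\omega^{-1/(2L)}$. ∎

Since this bound does not depend on $m$, chaining [9] loses no logarithm.

**Lemma A.5.** *Fix $\beta$ and $\rho\le\frac12$. With probability at least $1-2e^{-m^2}$, for all $v$ and all $W$ with $\|W-W^0\|\le\rho$,*
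$$
\|M_{W^0,\beta}(v)\|_*\le C_1[\![v]\!],\qquad\|M_{W,\beta}(v)-M_{W^0,\beta}(v)\|_*\le C_1\rho^\chi[\![v]\!].
$$
*The constant $C_1\ge1$ does not depend on $\beta$ or $\rho$.*

*Proof.* By (1.4), it is enough to prove each bound twice, with $[\![v]\!]$ replaced by $\sqrt m|v|_1$ and by $m|v|$. The first versions follow from (A.8) and (A.9).

Let $\Xi(x)$ be a centered matrix of the same size as $Z$, with $\|\langle U,\Xi\rangle\|_\psi\le\lambda$ whenever $\|U\|\le1$. For $|v|\le1$, the sum $\sum_iv_i\langle U,\Xi(x_i)\rangle$ has sub-Gaussian norm at most $C\lambda$. Its supremum over $(U,v)$ is at most twice its maximum over a pair of $\frac14$-nets, which have $e^{Cm^2}$ points. So for $t\ge1$, with probability at least $1-e^{-tm^2}$,
$$
\Bigl\|\sum_iv_i\Xi(x_i)\Bigr\|_*\le C\lambda\sqrt t\,m|v|\qquad\text{for all } v. \tag{A.12}
$$
By (A.8) and (A.4), this proves the first bound.

For the second, let $\mathcal N_k$ be a $\rho2^{-k}$-net of $\{W:\|W-W^0\|\le\rho\}$, with $\mathcal N_0=\{W^0\}$ and $|\mathcal N_k|\le e^{Ckm^2}$. Apply (A.12) to $Z-Z'-\mathbb E(Z-Z')$ for each pair in $\mathcal N_k\times\mathcal N_{k-1}$ at distance at most $3\rho2^{-k}$. Lemma A.4 allows $\lambda=C(\rho2^{-k})^\chi$. If $t$ is a large constant times $k$, the failure probabilities sum to at most $e^{-m^2}$. Telescoping along the nearest net points to $W$, and using continuity from (A.9), gives the bound
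$$
Cm|v|\sum_{k\ge1}\sqrt k\,(\rho2^{-k})^\chi\le C\rho^\chi m|v|.\qquad∎
$$

### A.5 The lower bound at the initial weights

Let $\varepsilon\in(0,1)$ be a small constant, and let $\mathcal B$ be a $(1/m)$-net of $\{\beta:|\beta-\beta^0|\le\varepsilon\sqrt m\}$. A *base point* is a pair $(\beta,J)$, where $\beta\in\mathcal B$ and $J\subseteq\{1,\dots,d_{L-1}\}$ omits at most $\varepsilon m$ indices. The net can be chosen so that there are at most $e^{Cm\log m}$ base points. Let $P_J$ be the coordinate projection onto $J$, and define the seminorm
$$
\Psi(v):=\|P_JM_{W^0,\beta}(v)\|_*.
$$
By (A.9), the vectors $\tilde h$ and $P_Js$ at a base point differ from $\tilde h$ and $s$ at $w_0$ by at most $C\sqrt{\varepsilon m}$, for every input. So for small $\varepsilon$, (A.6) holds at all base points with $P_Js$ in place of $s$.

Let $P$ be the projection onto the orthogonal complement of $\mathbb EP_Js$, and put
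$$
\xi:=PP_Js,\qquad V:=PP_JZ=m^{-1/2}\xi\tilde h^T,\qquad\bar V:=V-\mathbb EV.
$$
The vectors $\xi$ and $\tilde h$ are centered, are $C$-Lipschitz in $G$, and have length at most $C\sqrt m$. By (A.6) and (A.4),
$$
\mathbb P\bigl(\min\{|\xi|,|\tilde h|\}\ge c\sqrt m\bigr)\ge1-Ce^{-cm}. \tag{A.13}
$$
Their covariance matrices have bounded norm, so
$$
\|\mathbb EV\|\le C/\sqrt m,\qquad\|\mathbb E\bar V\bar V^T\|\le C,\qquad\|\mathbb E\bar V^T\bar V\|\le C. \tag{A.14}
$$

We first bound $\Psi$ in expectation. We then pass from very sparse vectors to all vectors in two steps, a strategy familiar from the study of least singular values [21].

**Lemma A.6.** *At each base point, $\mathbb E\|A+P_JM_{W^0,\beta}(u)\|_*\ge c[\![u]\!]$ for every fixed matrix $A$ and vector $u$.*

*Proof.* Let $\bar V_1,\bar V_2,\dots$ be independent copies of $\bar V$, and let $\zeta_i$ be independent random signs. Put $T:=\sum_i\zeta_iu_i\bar V_i$ and $\Phi(u):=\mathbb E\|T\|_*$. Subtracting an independent copy of the sample removes $A$. Applying $P$, symmetrizing and using Jensen's inequality, we see that the expectation in the lemma is at least $\Phi(u)/2$.

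By (A.13) and (A.14), $\mathbb E\|T\|_F^2\ge cm|u|^2$. In the expansion of $\mathbb E\operatorname{Tr}(TT^T)^2$, only terms with paired indices survive. Terms with all four indices equal contribute at most $Cm^2\sum_iu_i^4$. For $i\ne j$, each pairing has expected trace at most $Cm$ by (A.14). For the crossing pairing, this uses
$$
\operatorname{Tr}(\bar V_i\bar V_j^T\bar V_i\bar V_j^T)\le\|\bar V_i\bar V_j^T\|_F^2=\operatorname{Tr}(\bar V_i^T\bar V_i\bar V_j^T\bar V_j).
$$
So if $|u|_\infty\le|u|/\sqrt m$, then $\mathbb E\operatorname{Tr}(TT^T)^2\le Cm|u|^4$. For such $u$, Hölder's inequality gives
$$
\Phi(u)\ge\frac{(\mathbb E\|T\|_F^2)^{3/2}}{(\mathbb E\operatorname{Tr}(TT^T)^2)^{1/2}}\ge cm|u|. \tag{A.15}
$$

For general $u$, write $u=u'+u''$, where $u'$ keeps the $m$ entries of largest absolute value. The function $\Phi$ is convex and invariant under permutations and sign changes. So it does not increase when entries are deleted, or when a set of entries is replaced by the average of their absolute values. Applying (A.15) to the averaged version of $u'$ gives $\Phi(u)\ge c\sqrt m|u'|_1$. If $m|u''|\ge\sqrt m|u'|_1$, then $|u''|_\infty\le|u'|_1/m\le|u''|/\sqrt m$, and (A.15) also gives $\Phi(u)\ge cm|u''|$. In either case $\Phi(u)\ge c[\![u]\!]$. ∎

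A vector is *$k$-sparse* if it has at most $k$ nonzero entries. Let $k_0:=\lceil m^{1/4}\rceil$.

**Lemma A.7.** *If $\varepsilon$ is small enough, then with probability at least $1-Ce^{-c\sqrt m}$, we have $\Psi(v)\ge c[\![v]\!]$ for all base points and all $k_0$-sparse $v$.*

*Proof.* First take $\beta=\beta^0$ and $P_J=I$, where (A.13) and (A.14) also hold. Subscripts indicate the sample. By (A.13), (A.4) and a union bound, with the stated probability all $|\xi_i|$ and $|\tilde h_i|$ are at least $c\sqrt m$, and
$$
|\langle\xi_i,\xi_j\rangle|\le m^{3/4},\qquad|\langle\tilde h_i,\tilde h_j\rangle|\le m^{3/4}\qquad(i\ne j).
$$
Let $v$ have support $I$, with $|I|\le k_0$, and set $U:=m^{-1}\sum_{j\in I}\operatorname{sgn}(v_j)\xi_j\tilde h_j^T$. By their row sums, the Gram matrices of $(\xi_j)_{j\in I}$ and $(\tilde h_j)_{j\in I}$ have norm at most $Cm$. Hence $\|U\|\le C$. For $i\in I$,
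$$
\operatorname{sgn}(v_i)\langle U,V_i\rangle\ge c\sqrt m-k_0,\qquad|\langle U,\mathbb EV\rangle|\le Ck_0/\sqrt m.
$$
Since $PU=U$, testing against $U$ gives $\|M_{W^0,\beta^0}(v)\|_*\ge c\sqrt m|v|_1$.

Passing to any base point changes this matrix by at most $C\sqrt{\varepsilon m}\,|v|_1$ in nuclear norm. Since $\sqrt m|v|_1\ge[\![v]\!]$, the lemma follows. ∎

The constant $\varepsilon$ is now fixed.

**Lemma A.8.** *For each $c_0\in(0,1]$, there are constants $c_1,c_2\in(0,1]$ with the following property. Fix a base point and integers $k_0\le k\le m$ and $k'\le n$ such that $k'+\log\binom n{k'}\le c_2mk$. Outside an event of probability $e^{-c_2mk}$, if $\Psi\le C_1[\![\cdot]\!]$ everywhere and $\Psi\ge c_0[\![\cdot]\!]$ on $k$-sparse vectors, then $\Psi\ge c_1[\![\cdot]\!]$ on $k'$-sparse vectors.*

*Proof.* Fix $v$ with $[\![v]\!]=1$, and obtain $u$ by deleting its $k$ entries of largest absolute value. Then $|u|$ is the Euclidean distance from $v$ to the $k$-sparse vectors. For any decomposition $v=v'+v''$, this distance is at most $|v'|_1/\sqrt k+|v''|$. Since $k\le m$, we get $|u|\le(mk)^{-1/2}$.

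Let $\tau:=c_0/(4C_1)$. If $[\![u]\!]\le\tau$, the two assumed bounds give
$$
\Psi(v)\ge c_0(1-\tau)-C_1\tau\ge c_0/2.
$$
If $[\![u]\!]>\tau$, condition on the samples indexed by the deleted entries. By Lemma A.6, the conditional mean of $\Psi(v)$ is at least $c\tau$. By (A.8), $\Psi(v)$ is a $C|u|$-Lipschitz function of the remaining Gaussian vectors. So $\Psi(v)\ge c\tau/2$ outside an event of probability $2e^{-c\tau^2mk}$.

Let $2c_1$ be the smaller of these two lower bounds. In each coordinate subspace of dimension $k'$, take a $(c_1/C_1)$-net of the unit sphere of $[\![\cdot]\!]$, in that norm. These nets have at most $\binom n{k'}(3C_1/c_1)^{k'}$ points in total. If $c_2$ is small, a union bound gives $\Psi\ge2c_1$ at all of them, with the stated probability. The upper bound on $\Psi$ then gives $\Psi\ge c_1$ on the spheres. ∎

### A.6 Proof of Theorem 2.2

Adding samples only strengthens the conclusion, so we may assume that $n\ge m$. Apply Lemma A.5 to every $\beta\in\mathcal B$, with $\rho$ to be chosen below, and apply Lemma A.7. Then apply Lemma A.8 twice at every base point:

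- first with $(k,k')=(k_0,m)$, which is allowed because $m+m\log n=o(m^{5/4})$;
- then with $(k,k')=(m,n)$, which is allowed if $n\le cm^2$.

At each base point, these two applications fail with probability at most $2e^{-cm^{5/4}}$, and there are at most $e^{Cm\log m}$ base points. So with probability at least $1-Ce^{-c\sqrt m}$, the bounds of Lemma A.5 hold for all $\beta\in\mathcal B$, and
$$
\|P_JM_{W^0,\beta}(v)\|_*\ge c_*[\![v]\!]\qquad\text{for all } v\text{ and all base points}. \tag{A.16}
$$
The constant $c_*$ does not depend on $\rho$.

Next, choose a constant $c_3>0$ such that, with probability at least $1-e^{-cm}$, at most $\varepsilon m/2$ of the initial output weights have absolute value below $2c_3/\sqrt m$. This is possible by Hoeffding's inequality. Take $w\in B(w_0,\rho)$, and let $J$ be the set of indices where its output weights have absolute value at least $c_3/\sqrt m$. At most $\rho^2m/c_3^2$ output weights have moved by more than $c_3/\sqrt m$. So for small $\rho$, the set $J$ omits at most $\varepsilon m$ indices.

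Let $(W,\beta)$ be the centered coordinates of $w$. By (A.10), for small $\rho$ there is $\beta'\in\mathcal B$ with $|\beta-\beta'|\le1/m$. Since $n\le m^2$, we have $|v|_1\le[\![v]\!]$. Combining (A.9), Lemma A.5 and (A.16),
$$
\|P_JM_{W,\beta}(v)\|_*\ge\bigl(c_*-C_1\rho^\chi-C/m\bigr)[\![v]\!]\ge\tfrac12c_*[\![v]\!], \tag{A.17}
$$
once $\rho$ is fixed as a small enough constant.

It remains to compare this matrix with $g:=\sum_iv_i\nabla_wf(x_i,w)$. Let $A$ be the diagonal matrix of output weights. Three of the blocks of $g$ are
$$
g_{W_{L-1}}=A\sum_iv_is(x_i)h_{L-2}(x_i)^T,\qquad g_{b_{L-1}}=\sqrt m\,A\sum_iv_is(x_i),\qquad g_{b_L}=\sqrt m\sum_iv_i.
$$
Therefore
$$
\sqrt m\,A\,M_{W,\beta}(v)=g_{W_{L-1}}-m^{-1/2}g_{b_{L-1}}(\mathbb Eh_{L-2})^T-g_{b_L}\,A\,\mathbb EZ.
$$
We have $|\mathbb Eh_{L-2}|\le C\sqrt m$. Also $|As|\le C$, so $\|A\,\mathbb EZ\|_*\le C$. The right side therefore has nuclear norm at most $C\|g\|_*$. By the definition of $J$, the left side has nuclear norm at least $c_3\|P_JM_{W,\beta}(v)\|_*$. Together with (A.17), this gives $\|g\|_*\ge c[\![v]\!]$, which proves Theorem 2.2. ∎
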